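# Can a Penalty Replace Debiasing? Self-Debiasing Penalties and the Limits of Profile M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in high-dimensional regression rests on the premise that penalization creates a bias which a second step must remove. We examine this premise without assuming that the penalty is convex or separable. In general it is false. When $p>n$, every interpolating estimator that depends on the data only through the set of exact solutions can be reproduced, to any accuracy, by penalized least squares with a fixed smooth penalty. Consequently, in $s$-sparse Gaussian linear regression with $p/n\to\infty$ and $s\log p=o(\sqrt n)$, there is a data-independent penalty whose uncorrected estimator is $\sqrt n$-consistent and asymptotically normal in each coordinate, with variance at most the usual information bound.

The premise becomes true once the objective is profiled. If the coefficient of interest is unpenalized, no loss and no penalty on the other coefficients attains the $\sqrt n$ rate when $p/n\to\infty$. For large $p$, the best possible error for that one coefficient is $\sqrt{s\log p/n}$, the error of the Lasso for the whole vector. Moreover, when $p\ge (ns)^4$, no profile objective from any penalty, prior or learner can reliably rank two values of the coefficient at this distance. This rules out $\sqrt n$-length profile likelihood intervals, as well as uniform Bernstein–von Mises theorems for all priors that do not use the covariate of interest.

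## 1. Introduction

A regression with more covariates than observations is usually fitted by maximizing a penalized objective function. The familiar penalties estimate the coefficient vector well, but its individual coordinates are neither $\sqrt n$-consistent nor asymptotically normal. The standard remedy is a correction built from an orthogonal score (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Chernozhukov et al., 2018). Recent optimal procedures for black-box learners also use a separate correction (Gu et al., 2026).

Classical semiparametric theory often needs no such step. One maximizes out the nuisance parameter, with a penalty if necessary, and treats the resulting profile as an ordinary likelihood (Mammen and van de Geer, 1997; Murphy and van der Vaart, 2000). Deng et al. (2025) seek the same convenience in high dimensions. Their debiased profile M-estimation (DPME) replaces the orthogonal score by finite differences of a profile objective, and it leaves the penalty unrestricted. That freedom raises a basic question. If any penalty is allowed, can the penalized objective deliver valid inference by itself?

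Existing negative results concern restricted families or other targets. They cover model-selection-consistent estimators (Leeb and Pötscher, 2008), ridge and Lasso predictions at one point (Tripuraneni and Mackey, 2020), and the global error of separable or convex penalties (Zhang et al., 2017; Celentano and Montanari, 2022). Robins and Ritov (1997) and Ritov et al. (2014) exhibit failures of likelihood and Bayesian methods in other high-dimensional models. Hahn et al. (2018) document the bias caused by common shrinkage priors. To our knowledge, the question has been open for arbitrary penalties, even in sparse linear regression.

We give three answers.

First, a penalty can replace debiasing for point estimation. We prove that penalized least squares can imitate any rule for choosing an exact solution of the regression equations. It follows that a single smooth penalty, fixed before the data are seen, yields $\sqrt n$-normal estimates of each coefficient.

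Second, this is impossible if the coefficient of interest is left unpenalized. Thus, to estimate a coefficient at the $\sqrt n$ rate, a penalized estimator has to penalize it.

Third, in sufficiently high dimensions, comparing two values of a profile objective cannot resolve the coefficient below the scale $\sqrt{s\log p/n}$. This holds for every penalty, prior and learner.

The first result adapts the "Venetian blind" idea behind sets with prescribed projections (Davies, 1952; Falconer, 1986). We need to control where each intersection occurs, and we give a self-contained probabilistic construction. The second result is related to the conflict between global and local risks studied by Bickel and Ritov (2003) and Cai et al. (2007). The third combines triangular truncation of operators (Gohberg and Krein, 1970) with the idea behind the expansion of random Cayley graphs (Alon and Roichman, 1994).

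Section 2 defines the procedures and outlines the construction. Section 3 states the conditions and theorems. Section 4 applies them to DPME, logistic regression and Bayesian inference, and Section 5 discusses their limits. The theorems are proved in the Supplementary Material.

## 2. Methods

We observe $n$ independent copies of $Z=(X,Y)$ with $X\in\mathbb R^p$. Let $\mathbf X$ be the design matrix, $\mathbf X_j$ its $j$th column, and $\mathbf Y$ the response vector. The subscript $-1$ removes the first coordinate or column, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. A penalized M-estimator is

$$
\widehat\beta\in\arg\max_{\beta\in\mathbb R^p}\ \mathbb P_n m(Z,\beta)-\lambda J(\beta). \tag{1}
$$

The penalty $J$ may depend on $n$ and $p$, but not on the data. When one coefficient is singled out, it is $\beta_1$.

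For $p>n$, let $L=\{\beta:\mathbf X\beta=\mathbf Y\}$ be the affine space of exact solutions. A *solution rule* is a measurable map $T$ that assigns a point $T(L)\in L$ to each such space. Minimum-norm interpolation and basis pursuit are examples. A general solution rule need not minimize anything.

The debiased Lasso of Javanmard and Montanari (2014) has a version that depends only on $L$. Let $\tau=C_1\sqrt{\log p/n}$ for a large absolute constant $C_1$, and let $e_j$ be the $j$th canonical vector. Define

$$
b\in\arg\min_\beta\ \frac{p}{2n}\operatorname{dist}(\beta,L)^2+\tau\|\beta\|_1, \tag{2}
$$

taking the shortest minimizer. Let $a_j$ be the shortest vector normal to $L$ with $\|a_j-e_j\|_\infty\le\tau$, or zero if there is none. Set

$$
\widetilde\beta_j=b_j+a_j^\top(\beta^L-b), \tag{3}
$$

where $\beta^L$ is any point of $L$. The value does not depend on the choice of $\beta^L$. Changing $n$ of the $p$ coordinates of $\widetilde\beta$ moves it into $L$ and gives a solution rule. We convert this rule into a penalty as follows.

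> **Algorithm 1: Construction of a self-debiasing penalty (no data are used).**
>
> 1. Parametrize each space $L$ by the first $p-n$ coordinates of its points.
> 2. Divide the likely spaces into finitely many groups, on each of which those coordinates of $T(L)$ are nearly constant.
> 3. For each group, build a compact set near that constant value which meets almost all spaces in the group and almost no others.
> 4. Let $J$ be a smooth nonnegative function that vanishes exactly on the union of these sets.

Step 3 carries the difficulty. A flat plate is almost invisible when viewed edge-on. If small copies of an object are scattered over a plate, the result is almost invisible from the edge-on directions of both the object and the plate. Repeating this at many scales leaves an object that is visible only from a prescribed set of directions. A fixed subset of $\mathbb R^p$ can therefore respond to the orientation of $L$, which carries the correlations among the covariates.

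We contrast (1) with two uses of profiling. The first is the *profile M-estimator*

$$
\widehat\beta\in\arg\max_\beta\ \mathcal M(\mathbf Y,\mathbf X\beta)-\lambda J(\beta_{-1}), \tag{4}
$$

where $\mathcal M$ and $J$ are arbitrary. Call an estimator *shear equivariant* if, for every $c\in\mathbb R^{p-1}$, replacing $\mathbf X_{-1}$ by $\mathbf X_{-1}+\mathbf X_1c^\top$ changes $(\widehat\beta_1,\widehat\beta_{-1})$ to $(\widehat\beta_1-c^\top\widehat\beta_{-1},\widehat\beta_{-1})$. A randomized estimator should have this property for each value of its random seed.

This transformation preserves both terms of (4), so a unique maximizer is shear equivariant. Ties can be broken equivariantly by first making the other columns orthogonal to $\mathbf X_1$. The property survives least squares refitting on the selected variables. It also survives choosing $\lambda$ or $J$ from a fixed collection by cross-validation.

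The second use of profiling is to compare values of the objective. A *profile criterion* is any measurable function, with values in $[-\infty,\infty]$, of the form

$$
A_n(t)=A(t,\mathbf X_{-1},\mathbf Y-t\mathbf X_1). \tag{5}
$$

It may also depend on an independent random seed. In linear regression, (5) includes the penalized profile likelihood, the unpenalized loss at a constrained penalized fit, the cross-validated loss of any learner, and the marginal likelihood. Here the penalty or prior may depend on $t$ and on all of $\mathbf X_{-1}$.

## 3. Theoretical Properties

### 3.1 Asymptotic Normality without Debiasing

If a penalty has a unique minimizer over $L$, that minimizer is a solution rule. Our first theorem gives an approximate converse.

**Theorem 1.** *Let $p>n$, let $T$ be a solution rule, let $\nu$ be a distribution of $(\mathbf X,\mathbf Y)$ with a Lebesgue density, and let $\varepsilon>0$. There is an infinitely differentiable $J:\mathbb R^p\to[0,\infty)$, equal to $\|\beta\|^2$ outside a ball, for which the following holds with $\nu$-probability at least $1-\varepsilon$. For every $\lambda>0$ and every objective $m(Z,\beta)=-\ell(Y-X^\top\beta)$ with $\ell(0)=0<\ell(r)$ for $r\ne0$, problem (1) has a maximizer, and every maximizer satisfies*

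$$
\|\widehat\beta-T(L)\|\le\varepsilon .
$$

The proof is in Supplementary Material A. To apply the theorem to inference, we use the following conditions, with $s\ge1$.

**Condition 1.** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/3,3]$. The true coefficient vector satisfies $\|\beta_0\|\le1$ and $\|\beta_{0,-1}\|_0\le s$.

**Condition 2.** $Y=X^\top\beta_0+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $X$.

**Condition 3.** $p/n\to\infty$ and $s\log p=o(\sqrt n)$.

The covariance $\Sigma$ is unknown, and nonzero coefficients may be arbitrarily small. Condition 3 contains the usual sparsity requirement of the debiased Lasso. Write $\Theta=\Sigma^{-1}$.

**Theorem 2.** *There are smooth penalties $J$ and $J'$, depending only on $n$ and $p$, with the following properties. Let $\widehat\beta$ maximize (1) with squared loss and any $\lambda>0$. All statements are uniform under Conditions 1–3.*

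*(a) With penalty $J$, for each $j\le p$,*

$$
\sqrt n(\widehat\beta_j-\beta_{0,j})/\sqrt{V_j}\ \to_d\ N(0,1),
$$

*where $V_j$ is computed from $\mathbf X$ and $V_j\le\Theta_{jj}+o_p(1)$. If the $j$th row of $\Theta$ has $o(n/\log p)$ nonzero entries, then*

$$
\sqrt n(\widehat\beta_j-\beta_{0,j})=\mathbb G_n(e_j^\top\Theta X\epsilon)+o_p(1).
$$

*(b) With penalty $J'$, the conclusions of (a) hold for $j=1$, and*

$$
\|\widehat\beta-\beta_0\|=O_p\big(\sqrt{s\log p/n}+\sqrt{n/p}\big).
$$

The proof is in Supplementary Material B. The influence function in (a) is the efficient one, which debiasing methods are designed to reach. When $p\ge n^2$, part (b) gives a single penalized estimator that is efficient for $\beta_1$ and has the Lasso rate for the whole vector.

### 3.2 Bias of Profile M-Estimators

The negative results hold even on a submodel that is favorable to debiasing.

**Condition 4.** The first row of $\Theta$ has at most $s$ nonzero off-diagonal entries.

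**Condition 5.** Given $X$, the response has law $Q_{X^\top\beta_0}$, where the known family $\{Q_u\}$ satisfies $\int (dQ_u/dQ_v)^2\,dQ_v\le e^{(u-v)^2}$ for all $u,v$.

Condition 5 holds for the normal family in Condition 2, and also for logistic regression.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, if $p\ge C_0n$ and $s\log p\le n$, every shear equivariant estimator satisfies*

$$
\sup\Pr\left\{|\widehat\beta_1-\beta_{0,1}|\ge c_0\sqrt{\frac sn\log\Big(1+\frac{p}{ns}\Big)}\right\}\ge\frac14 .
$$

*The supremum is over the distributions satisfying Conditions 1, 4 and 5, for any fixed family $\{Q_u\}$.*

The proof is in Supplementary Material C. Since $s\log\{1+p/(ns)\}\ge\log(1+p/n)$, the $\sqrt n$ rate is impossible whenever $p/n\to\infty$, even for $s=1$. This is the same range of dimensions as in Theorem 2.

If $p\ge(ns)^{1+\delta}$ for a fixed $\delta>0$, the bound has order $\sqrt{s\log p/n}$. In the linear model with $s\log p=o(n)$, the Lasso with $\beta_1$ unpenalized attains this order for the whole vector. The bound is then sharp: no other loss, penalty or amount of undersmoothing in (4) improves the rate for $\beta_1$.

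### 3.3 Resolution of Profile Objective Functions

The next theorem requires no equivariance. Put $\mu_n=\frac1{100}\sqrt{s\log p/n}$.

**Theorem 4.** *Suppose that $n\to\infty$, $p\ge(ns)^4$ and $s\log p\le n$. There are finite mixtures $\overline P_+$ and $\overline P_-$ of sampling distributions satisfying Conditions 1, 2 and 4, with $\beta_{0,1}=\mu_n$ and $\beta_{0,1}=-\mu_n$ respectively, such that*

$$
\sup\big|\overline P_+\{A_n(t_1)<A_n(t_2)\}-\overline P_-\{A_n(t_1)<A_n(t_2)\}\big|\to0 .
$$

*The supremum is over all profile criteria and all fixed $t_1,t_2\in[-2\mu_n,2\mu_n]$ with $|t_1-t_2|\ge1/p$.*

The proof is in Supplementary Material D. When $s\log p=o(\sqrt n)$, the debiased Lasso distinguishes the two mixtures with probability tending to one. The information is therefore present in the data and is lost in the comparison.

**Corollary 1.** *In the setting of Theorem 4, let $\mathcal C=\{t:A_n(t)\ge\widehat q\}$, where the cutoff $\widehat q$ is any function of the full data. If $\mathcal C$ has uniform asymptotic coverage at least $1-\alpha$ under Conditions 1, 2 and 4, then*

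$$
\liminf_{n\to\infty}\ \sup\Pr\{\operatorname{diam}(\mathcal C)\ge2\mu_n\}\ge\tfrac12-\alpha .
$$

*Proof.* If $\mathcal C$ contains exactly one of $\pm\mu_n$, then $A_n$ is strictly larger at that point. By Theorem 4, the probabilities under $\overline P_+$ and $\overline P_-$ of containing only the true point sum to at most $1+o(1)$. The two coverage probabilities sum to at least $2-2\alpha-o(1)$. Under one of the mixtures, $\mathcal C$ therefore contains both points with probability at least $1/2-\alpha-o(1)$. ∎

Thus no calibration of the cutoff, including the bootstrap, gives a penalized likelihood ratio interval with uniform 95% coverage and length of order $n^{-1/2}$. This applies even to the penalties of Theorem 2.

## 4. Case Studies

### 4.1 High-Dimensional Linear Models (Lasso and DPME)

DPME takes a Newton step on

$$
A_n(t)=-\frac1{2n}\|\mathbf Y-t\mathbf X_1-\mathbf X_{-1}\widehat\beta_{-1}(t)\|^2,
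$$

where $\widehat\beta_{-1}(t)$ is the Lasso fit with $\beta_1=t$. Derivatives are replaced by central differences with step $h$.

Suppose first that $h$ is so small that the active set $S$ and its sign vector $\sigma$ do not change. Let $H_S$ be the projection onto the active columns. By the optimality conditions, the residual is

$$
(I-H_S)(\mathbf Y-t\mathbf X_1)+n\lambda\mathbf X_S(\mathbf X_S^\top\mathbf X_S)^{-1}\sigma .
$$

The two terms are orthogonal, and the second does not involve $t$. The Newton step therefore returns the least squares coefficient of $\mathbf X_1$ in the regression on $(\mathbf X_1,\mathbf X_S)$. If the initial Lasso leaves $\beta_1$ unpenalized, this refit is shear equivariant and Theorem 3 applies to it.

A different learner does not repair small differences. Adding a constant to $A_n(t_2)$ gives another profile criterion. Hence, for fixed $|t|\le\mu_n$ and $1/p\le h\le\mu_n$, Theorem 4 shows that

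$$
\frac{A_n(t+h)-A_n(t-h)}{2h}
$$

has asymptotically the same distribution function under $\overline P_+$ and $\overline P_-$, for every real-valued criterion. Deng et al. (2025) ask that $h$ exceed the estimation error, citing numerical stability. For differences at a fixed center, our result shows that a step of order at least $\sqrt{s\log p/n}$ is a statistical necessity, however smooth the learner.

### 4.2 High-Dimensional Logistic Models

For a natural exponential family with cumulant function $B$,

$$
\log\int (dQ_u/dQ_v)^2\,dQ_v=B(2u-v)-2B(u)+B(v)\le (u-v)^2\sup B''.
$$

Logistic regression has $B''\le1/4$, so Condition 5 holds. Theorem 3 then covers every estimator (4), whether it uses the log-likelihood or a surrogate such as the hinge loss. In particular, the common practice of penalizing all coefficients except that of the exposure cannot give uniform $\sqrt n$ inference when $p/n\to\infty$.

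### 4.3 High-Dimensional Bayesian Regression

With a flat prior on $\beta_1$ and any fixed independent prior on $\beta_{-1}$, the posterior mean is shear equivariant whenever it exists. Theorem 3 bounds its error from below. Theorem 4 covers a wider class of priors.

**Corollary 2.** *In the setting of Theorem 4, consider any joint prior on $\beta$ under which $\beta_1$ has a density. The prior may depend on $n$, $p$, $s$ and $\mathbf X_{-1}$. Then the following cannot hold uniformly under Conditions 1, 2 and 4: the posterior of $\beta_1$ is within $o_p(1)$ in total variation of $N(\widehat\theta,\widehat v/n)$, where $\sqrt n(\widehat\theta-\beta_{0,1})$, $\widehat v$ and $1/\widehat v$ are $O_p(1)$.*

*Proof.* Suppose that it holds. Let $f$ be the posterior density, $\varphi$ the approximating normal density, and $U$ an independent uniform variable on $[0,n^{-1/2}]$. Markov's inequality in $U$ gives $f(\pm\mu_n+U)=\varphi(\pm\mu_n+U)+o_p(\sqrt n)$. At the point with the true sign, $\sqrt n/\varphi=O_p(1)$. At the other point, $\varphi=o_p(\sqrt n)$, because $\sqrt n\mu_n\to\infty$. So $f$ ranks the two points correctly with probability tending to one. The unnormalized posterior density is a profile criterion, and this contradicts Theorem 4 applied conditionally on $U$. ∎

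Known Bernstein–von Mises theorems for a coefficient require large nonzero coefficients (Castillo et al., 2015) or a prior built from the relation between $\mathbf X_1$ and the other columns (Yang, 2019). Corollary 2 shows that, in these dimensions, one must either restrict the model or let the prior use more of the data.

## 5. Discussion

Penalization alone does not force a bias, so no impossibility theorem can cover all penalized point estimators. The obstruction comes from two features of ordinary likelihood practice: leaving the target unpenalized, and judging its values by the height of an objective. A finite-step method such as DPME can escape the second obstruction by refitting far enough from the truth that the learner sees the dependence among the covariates.

Theorems 1 and 2 are existence results. Their penalties have structure at a very large number of scales, and we make no claim that they can be optimized efficiently. Theorem 3 is shown to be sharp only in the linear model with $p\ge(ns)^{1+\delta}$. We have not optimized the exponent in the condition $p\ge(ns)^4$ of Theorem 4. Finally, our construction uses exact interpolation, so it does not decide whether the logistic likelihood has a self-debiasing penalty.

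## Supplementary Material

### A. Proof of Theorem 1

Write $\beta=(u,v)\in\mathbb R^{p-n}\times\mathbb R^n$. The last $n$ columns of $\mathbf X$ almost surely form an invertible matrix. Multiplying by its inverse gives

$$
L=\{(u,v):Mu+v=z\}.
$$

Given those columns, $(M,z)$ is an invertible linear image of the remaining data. Its law therefore has a density, and we also denote this law by $\nu$. Put $\Pi_M(u,v)=Mu+v$, so that $L$ meets a set $E$ exactly when $z\in\Pi_ME$.

Let $t(M,z)$ be the $u$-part of $T(L)$. Choose $R$ so that the set $\Omega$ on which all entries of $M$, $z$ and $t$ lie in $[-R,R]$ has probability at least $1-\varepsilon/2$. Let $\mathcal B$ be the cube of matrices with entries in $[-R,R]$.

A *grain* is a random compact subset $G$, possibly empty, of a nonrandom ball in $\mathbb R^p$. All grains used below are finite unions of $n$-dimensional cubes. The *shadow* of $G$ is

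$$
\pi_G(M)=\mathbb E\operatorname{vol}(\Pi_MG)=\int\Pr(z\in\Pi_MG)\,dz .
$$

**Step 1: Scattering a grain over a plate.** Let $\phi:\mathbb R^n\to\mathbb R^p$ be affine, and let $V\subset\mathbb R^n$ be a closed box. Take a Poisson process $\{w_i\}$ of intensity $k$ on $V$ and independent copies $G_i$ of $G$. Define

$$
G^{(k)}=\bigcup_i\{\phi(w_i)+k^{-1/n}G_i\}.
$$

For $k\ge1$, these grains lie in a common ball.

Suppose that $\Pi_M\circ\phi$ has absolute Jacobian $a>0$, and put $D=\Pi_M\phi(V)$. The number of copies whose image under $\Pi_M$ contains $z$ is Poisson with mean

$$
\frac ka\,\mathbb E\operatorname{vol}\{D\cap(z-k^{-1/n}\Pi_MG)\}.
$$

For all large $k$, this mean equals $\pi_G(M)/a$ if $z$ is interior to $D$, and zero if $z\notin D$. Thus, for almost every $z$,

$$
\Pr(z\in\Pi_MG^{(k)})\to 1_D(z)\{1-e^{-\pi_G(M)/a}\}. \tag{A.1}
$$

**Step 2: Grains visible from one box of directions.** Let $\mathcal K$ be the closure in $L_1(\mathcal B)$ of the set of shadows. It contains the constant $1$, which is the shadow of $\{0\}\times[0,1]^n$. By dilation, it is closed under multiplication by positive constants. We claim that $1_U\in\mathcal K$ for every closed box $U=\prod_{i,j}U_{ij}\subset\mathcal B$.

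Fix an entry $(i,j)$, a number $r$, and $h>0$. Take $V=[0,1]^n$ and the linear map with $\phi(e_i)=h(e_j,-re_i)$ and $\phi(e_l)=(0,e_l)$ for $l\ne i$. Then

$$
a=\operatorname{vol}(D)=h|M_{ij}-r|.
$$

Integrating (A.1) and using bounded convergence shows that $a(1-e^{-\pi_G/a})\in\mathcal K$. The map $\pi\mapsto\pi'=a(1-e^{-\pi/a})$ is 1-Lipschitz on $[0,\infty)$, so it sends all of $\mathcal K$ into $\mathcal K$. The elementary inequality $1/2\le(1-e^{-x})^{-1}-x^{-1}\le1$ for $x>0$ gives

$$
\frac1\pi+\frac1{2a}\le\frac1{\pi'}\le\frac1\pi+\frac1a . \tag{A.2}
$$

For a large integer $K$, put $h=K\sqrt{\log K}$. Start from $\pi=1$, and apply the map once for each triple $(i,j,r)$ with $r\in K^{-1}\mathbb Z$, $|r|\le R+1$ and $r\notin U_{ij}$. By (A.2), the resulting $\pi_K\in\mathcal K$ satisfies, almost everywhere,

$$
1+\frac{S_K}{2}\le\frac1{\pi_K}\le1+S_K,\qquad S_K(M)=\frac1{K\sqrt{\log K}}\sum_{i,j,r}\frac1{|M_{ij}-r|}.
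$$

If $M$ is interior to $U$, the sum has $O(K)$ bounded terms, so $S_K\to0$.

If $M\in\mathcal B\setminus U$, some $M_{ij}$ is at distance greater than some $d\in(0,1)$ from $U_{ij}$. The grid points within $d$ of $M_{ij}$ contribute at least $\sum_{1\le l\le dK}K/l$ to the sum, so $S_K\to\infty$.

Hence $\pi_K\to1_U$ almost everywhere. Since $0\le\pi_K\le1$, the claim follows.

**Step 3: Sets that meet prescribed spaces at a prescribed place.** Fix a measurable $\Omega'\subset\Omega$, a point $u'$, and $\delta,\eta>0$. We construct a compact $E'\subset\{\|u-u'\|\le\delta\}$ such that

$$
\nu\big(\Omega'\,\triangle\,\{(M,z)\in\Omega:z\in\Pi_ME'\}\big)\le\eta. \tag{A.3}
$$

Make the volume-preserving change of variables $(M,z)\mapsto(M,w)$ with $w=z-Mu'$. In these variables, $\Omega'$ can be approximated in measure by a finite union of closed boxes $U\times V$ with $U\subset\mathcal B$. The symmetric difference of two unions lies in the union of the symmetric differences, so it suffices to treat one box.

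By Step 2, choose a grain whose shadow is close in $L_1(\mathcal B)$ to $\Lambda1_U$, where $\Lambda$ is large. Scatter it over $V$ with $\phi(w)=(u',w)$, for which $a=1$. By (A.1), the probability that $G^{(k)}$ meets $L$ converges almost everywhere to $1_V(w)\{1-e^{-\pi_G(M)}\}$. On $\mathcal B\times\mathbb R^n$, the $L_1$ distance of this limit from $1_{U\times V}$ is at most

$$
\operatorname{vol}(V)\{\|\pi_G-\Lambda1_U\|_{L_1(\mathcal B)}+e^{-\Lambda}\operatorname{vol}(U)\}.
$$

Choose $\Lambda$, then $G$, then $k$. The hitting probability can thus be made arbitrarily close to $1_{U\times V}$ in Lebesgue measure on the bounded set $\Omega$. Since it is bounded and $\nu$ has a density, it is also close in $L_1(\nu)$ on $\Omega$.

By Fubini's theorem, this last distance is the expected $\nu$-measure of the symmetric difference. Some realization of $G^{(k)}$ does at least as well as the expectation. For large $k$, every realization lies in $\{\|u-u'\|\le\delta\}$. This proves (A.3).

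**Step 4: The penalty.** Choose $\delta$ with $2\delta(1+\|M\|_{\rm op})\le\varepsilon$ on $\mathcal B$. Partition $\Omega$ into $\Omega_1,\dots,\Omega_N$ and choose points $u_l$ with $\|t-u_l\|\le\delta$ on $\Omega_l$. Step 3 with $\eta=\varepsilon/(2N)$ gives compact sets $E_1,\dots,E_N$. Let $E$ be their union.

With probability at least $1-\varepsilon$, the pair $(M,z)$ lies in some $\Omega_l$, and $L$ meets $E_l$ but none of the other sets. Every point of $L\cap E$ then has its $u$-part within $2\delta$ of $t$, so it lies within $\varepsilon$ of $T(L)$.

Every closed subset of $\mathbb R^p$ is the zero set of a smooth nonnegative function. Let $J$ be such a function for $E$, joined to $\|\beta\|^2$ by a smooth cutoff outside a ball containing $E$. The objective in (1) is nonpositive and vanishes exactly on $L\cap E$. When this set is nonempty, it is the set of maximizers. ∎

### B. Proof of Theorem 2

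**Step 1: The estimator (3).** All bounds in this step are uniform under Conditions 1–3. Let $\boldsymbol\epsilon$ be the vector of errors.

For a unit vector $x\in\mathbb R^n$, the form $x^\top\mathbf X\mathbf X^\top x$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sigma$. Bernstein's inequality and a $1/4$-net of the sphere give

$$
\|\mathbf X\mathbf X^\top/\operatorname{tr}\Sigma-I\|_{\rm op}=O_p(\sqrt{n/p})=o_p(1). \tag{B.1}
$$

The same holds for $\mathbf X_{-1}$. Hence $\Gamma=p(\mathbf X\mathbf X^\top)^{-1}$ has eigenvalues in $[1/4,4]$ with probability tending to one. Since

$$
p\operatorname{dist}(\beta,L)^2=\|\Gamma^{1/2}(\mathbf Y-\mathbf X\beta)\|^2,
$$

problem (2) is a Lasso with design $\Gamma^{1/2}\mathbf X$.

With probability tending to one, $\max_j\|\mathbf X_j\|^2\le4n$. A Gaussian tail bound given $\mathbf X$ then yields $\|\mathbf X^\top\Gamma\boldsymbol\epsilon/n\|_\infty\le\tau/2$ for large $C_1$. By Raskutti et al. (2010, Theorem 1), with probability tending to one,

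$$
\|\mathbf X\Delta\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}\Delta\|-9\sqrt{3\log p/n}\,\|\Delta\|_1\quad\text{for all }\Delta .
$$

Thus $\mathbf X$, and hence $\Gamma^{1/2}\mathbf X$, satisfies the restricted eigenvalue condition of order $s+1$ with a constant bounded away from zero. The standard Lasso bounds (Bickel et al., 2009) give

$$
\|b-\beta_0\|_1=O_p(s\tau),\qquad \|b-\beta_0\|+\|\mathbf X(b-\beta_0)\|/\sqrt n=O_p(\sqrt s\,\tau). \tag{B.2}
$$

The vectors normal to $L$ form the row space of $\mathbf X$, so $a_j=\mathbf X^\top w_j$ for a unique $w_j$ depending only on $\mathbf X$. Put $V_j=n\|w_j\|^2$. By (3) and (B.2),

$$
\widetilde\beta_j-\beta_{0,j}=w_j^\top\boldsymbol\epsilon+(e_j-a_j)^\top(b-\beta_0)=w_j^\top\boldsymbol\epsilon+o_p(n^{-1/2}), \tag{B.3}
$$

provided that the constraint defining $a_j$ is feasible.

To check feasibility, let $w_j^*=\mathbf X\Theta e_j/n$. Bernstein's inequality gives $\|\mathbf X^\top w_j^*-e_j\|_\infty\le\tau$ with probability tending to one, and $n\|w_j^*\|^2=\Theta_{jj}+o_p(1)$. By minimality, $\|\mathbf X^\top w_j\|\le\|\mathbf X^\top w_j^*\|$, so (B.1) yields $V_j\le\Theta_{jj}+o_p(1)$. Also $w_j^\top\mathbf X_j\ge1-\tau$, so $V_j$ is bounded away from zero. Given $\mathbf X$, the variable $\sqrt n\,w_j^\top\boldsymbol\epsilon/\sqrt{V_j}$ is standard normal.

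If $\Theta e_j$ has $o(n/\log p)$ nonzero entries, then $\tau\|\Theta e_j\|_1\to0$ and

$$
n\,w_j^\top w_j^*=a_j^\top\Theta e_j\ge\Theta_{jj}-o(1).
$$

It follows that $n\|w_j-w_j^*\|^2=o_p(1)$, so $w_j^*$ may replace $w_j$ in (B.3). Thus $\widetilde\beta_j$ has both properties claimed in (a).

**Step 2: Part (a).** Fix $n$ and $p$. Consider the laws of $(\mathbf X,\mathbf Y)$ allowed by Conditions 1 and 2, without the sparsity restriction. They are indexed continuously in total variation by a compact set. Choose a $(1/n)$-net $P^1,\dots,P^N$ among them.

Take $K=\lfloor p/n\rfloor$ disjoint blocks of $n$ coordinates. Lyapunov's convexity theorem implies that finitely many nonatomic probability measures admit a common partition into $K$ sets, each of probability $1/K$ under every measure (Dubins and Spanier, 1961). Apply this to the laws of $L$ under $P^1,\dots,P^N$.

When $L$ lies in the $k$th set, let $T(L)$ be the point of $L$ that agrees with $\widetilde\beta$ outside the $k$th block. This point exists and is unique almost surely. For each $j$ and each law in the model,

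$$
\Pr\{T_j(L)\ne\widetilde\beta_j\}\le1/K+1/n\to0 .
$$

Apply Theorem 1 with $\nu=N^{-1}\sum_iP^i$ and $\varepsilon=1/(nN)$. Under every law in the model, $\|\widehat\beta-T(L)\|\le1/n$ with probability at least $1-2/n$. Step 1 now proves (a).

**Step 3: Part (b).** Let $\bar b=(\widetilde\beta_1,b_{-1})$. Let $T(L)$ be the point nearest to $\bar b$ among the points of $L$ with first coordinate $\widetilde\beta_1$. By (B.2) and (B.3), $\|\bar b-\beta_0\|=O_p(\sqrt s\,\tau)$ and $\|\mathbf Y-\mathbf X\bar b\|=O_p(\sqrt n)$. By (B.1) for $\mathbf X_{-1}$,

$$
\|T(L)-\bar b\|^2=(\mathbf Y-\mathbf X\bar b)^\top(\mathbf X_{-1}\mathbf X_{-1}^\top)^{-1}(\mathbf Y-\mathbf X\bar b)=O_p(n/p).
$$

Applying Theorem 1 as in Step 2 proves (b). ∎

### C. Proof of Theorem 3

**Step 1: Two coupled models.** Put

$$
k=\min\{s,\lfloor p/(C_0n)\rfloor\},\quad N=\lfloor(p-1)/k\rfloor,\quad \kappa^2=\frac{\log(N/n)}{8n},\quad\mu=\kappa\sqrt k .
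$$

For large $C_0$, we have $N\ge p/(2k)\ge C_0n/2$ and $\kappa^2\le\mu^2\le1/8$. Also $\mu^2$ is at least a constant multiple of $(s/n)\log\{1+p/(ns)\}$. This is immediate if $k=s$. Otherwise it follows from $k\ge p/(2C_0n)$ and $\log(1+x)\le x$.

Take $k$ disjoint blocks of $N$ nuisance coordinates. Form $S$ by choosing one index uniformly and independently from each block. Let $X_1\sim N(0,1)$ and $W\sim N(0,I_{p-1})$ be independent, and draw $Y$ from $Q_{\kappa1_S^\top W}$. Put $c=k^{-1/2}1_S$.

Given $S$, these variables define two regression models:

- covariates $(X_1,W)$, with coefficients $(0,\kappa1_S)$;
- covariates $(X_1,W+X_1c)$, with coefficients $(-\mu,\kappa1_S)$.

Both satisfy Conditions 1, 4 and 5. In the second, the eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$, and the first row of $\Theta$ is $(2,-c^\top)$.

Condition on the random seed, if there is one. Let $(\alpha,g)$ be the estimate of $(\beta_1,\beta_{-1})$ in the first model. By equivariance, the errors for $\beta_1$ in the two models are $\alpha$ and $\alpha-c^\top g+\mu$. Let $\mathcal E$ be the event that both are smaller than $\mu/4$ in absolute value. It suffices to prove $\Pr(\mathcal E)\le1/2$. One of the errors then has absolute value at least $\mu/4$ with probability at least $1/4$, for some $S$.

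**Step 2: The support cannot be located.** Let $\pi_j$ be the posterior probability that $j\in S$, given the data of the first model. We show that, in each block,

$$
\mathbb E\sum_{j\in\text{block}}\pi_j^2\le\frac{\eta^4}{n},\qquad\text{where }\eta^4=12\sqrt{n/N}. \tag{C.1}
$$

By Jensen's inequality, revealing the chosen indices in the other blocks can only increase the left side. We therefore condition on them.

Let $P_0$ be the law in which the active covariate of this block is replaced, in generating $Y$, by an unobserved standard normal variable. Let $R_j$ be the likelihood ratio of index $j$ against $P_0$. The posterior probability of $j$ is now $R_j/\sum_iR_i$. Convexity of $x\mapsto1/x$ and Condition 5 give, for independent standard normal $\zeta$ and $\zeta'$,

$$
\mathbb E_0R_j^2\le\{\mathbb E e^{\kappa^2(\zeta-\zeta')^2}\}^n=(1-4\kappa^2)^{-n/2}\le e^{4n\kappa^2}=\sqrt{N/n}.
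$$

Suppose that $j$ is the true index. The responses and the other blocks have the same joint law as under $P_0$. Given these variables, the $R_i$ with $i\ne j$ are independent with mean one. By Chebyshev's inequality, their sum is below $(N-1)/2$ with probability at most $4\sqrt{N/n}/(N-1)$. Moreover, the mean of $R_j$ is $\mathbb E_0R_j^2$. Hence the expected posterior probability of the true index is at most

$$
\frac{(2+4)\sqrt{N/n}}{N-1}\le\frac{\eta^4}{n}.
$$

This expectation equals the expected sum of squared posterior probabilities, which proves (C.1).

**Step 3: Accuracy forces a large nuisance estimate.** Let $u=g/\|g\|$, with $u=0$ if $g=0$. By (C.1), the Cauchy–Schwarz inequality and $k\le n$,

$$
\mathbb E|c^\top u|\le k^{-1/2}\,\mathbb E\sum_j\pi_j|u_j|\le\frac{\eta^2}{\sqrt n},\qquad
\mathbb E\|u_S\|^2=\mathbb E\sum_j\pi_ju_j^2\le\mathbb E\max_j\pi_j\le\eta^2 .
$$

Outside an event of probability $\eta+4\eta^2/3$, we thus have $|c^\top u|\le\eta/\sqrt n$ and $\|g_{S^c}\|\ge\|g\|/2$. On $\mathcal E$ we also have $c^\top g>\mu/2$. Together these imply

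$$
\|g_{S^c}\|\ge\frac{\mu\sqrt n}{4\eta}. \tag{C.2}
$$

**Step 4: A large nuisance estimate makes $\alpha$ noisy.** Given $S$, the vector $\xi=\mathbf W_{S^c}^\top\mathbf X_1/\|\mathbf X_1\|$ is standard normal. It is independent of $\mathbf Y$, $\mathbf X_1$, $\mathbf W_S$, and the part of $\mathbf W_{S^c}$ orthogonal to $\mathbf X_1$. Condition on these variables.

Changing $\xi$ is a shear. Therefore $g$ is fixed, and

$$
\alpha=\alpha_0-\xi^\top g_{S^c}/\|\mathbf X_1\|
$$

for a fixed $\alpha_0$. Bounding the normal density shows that $|\alpha|<\mu/4$ has conditional probability at most $\mu\|\mathbf X_1\|/(4\|g_{S^c}\|)$. Since $\mathbb E\|\mathbf X_1\|\le\sqrt n$, this event and (C.2) occur together with probability at most $\eta$.

We conclude that $\Pr(\mathcal E)\le2\eta+4\eta^2/3$, which is at most $1/2$ for large $C_0$. ∎

### D. Proof of Theorem 4

We identify a kernel $K\in L_2(\mathbb R^n\times\mathbb R^n)$ with its integral operator. For $q\ge2$, let $\|K\|_{(q)}$ be the $\ell_q$ norm of its singular values. We use two known facts. For orthonormal systems $\{u_i\}$ and $\{v_i\}$,

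$$
\sum_i|\langle u_i,Kv_i\rangle|^q\le\|K\|_{(q)}^q . \tag{D.1}
$$

For independent random signs $\sigma_j$ and fixed operators $K_j$,

$$
\mathbb E\Big\|\sum_j\sigma_jK_j\Big\|_{(q)}^2\le(q-1)\sum_j\|K_j\|_{(q)}^2 . \tag{D.2}
$$

The first is a standard property of singular values. The second follows by induction from the smoothness inequality of Ball et al. (1994).

**Lemma 1.** *Let $f_1,f_2$ be positive probability densities on $\mathbb R^n$, and let $F_1,F_2:\mathbb R^n\to[-\infty,\infty]$ be measurable. Then*

$$
\left|\iint 1\{F_1(x)<F_2(y)\}\,K(x,y)\sqrt{f_1(x)f_2(y)}\,dx\,dy\right|\le2q\|K\|_{(q)} .
$$

*Proof.* Composing with the arctangent makes $F_1$ and $F_2$ finite. Next replace them by $F_1(x)+\delta\Phi(x_1)$ and $F_2(y)-\delta\Phi(y_1)$, where $\Phi$ is the normal distribution function. Level sets belonging to different values of $\delta$ intersect in null sets, so these functions have no atoms for all but countably many $\delta$. The indicator converges to the original one as $\delta\downarrow0$. By dominated convergence, we may assume that there are no atoms.

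Now compose both functions with the average of their distribution functions under $f_1$ and $f_2$. This changes the indicator only on a null set. Afterwards, each $F_i$ has a density at most $2$ on $[0,1]$ under $f_i$.

For a dyadic interval $I$, let $A_I$ be the set where $F_1$ lies in the left half of $I$, and $B_I$ the set where $F_2$ lies in the right half. Up to a null set, $\{F_1(x)<F_2(y)\}$ is the disjoint union of the rectangles $A_I\times B_I$.

Consider the $2^l$ intervals of length $2^{-l}$. The functions $1_{A_I}\sqrt{f_1}$ are orthogonal and have squared norms at most $2^{-l}$. The same holds for $1_{B_I}\sqrt{f_2}$. By (D.1) and Hölder's inequality, these rectangles contribute at most

$$
2^{-l}\,2^{l(1-1/q)}\|K\|_{(q)}=2^{-l/q}\|K\|_{(q)} .
$$

Finally, $\sum_{l\ge0}2^{-l/q}\le2q$. ∎

**Step 1: The mixtures.** Write $\mu=\mu_n$, and let $\mathbf X_{-1}$ have independent standard normal entries. Take $s$ disjoint blocks of $N=\lfloor(p-1)/s\rfloor$ columns. Choose one index uniformly and independently from each block to form $S$, and put $\gamma=s^{-1/2}1_S$. For vectors $W,V\in\mathbb R^n$ and independent standard normal errors, set

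$$
\mathbf X_1=W+V,\qquad \mathbf Y=\mu(W-V)+\boldsymbol\epsilon .
$$

Under $\overline P_-$, let $W=\mathbf X_{-1}\gamma$ and let $V$ be independent standard normal. The coefficients are then $(-\mu,2\mu\gamma)$. Under $\overline P_+$, exchange the roles of $W$ and $V$, which gives coefficients $(\mu,-2\mu\gamma)$. In both cases $\Sigma$ has eigenvalues $1$ and $(3\pm\sqrt5)/2$, and the first row of $\Theta$ is $(1,-\gamma^\top)$. So Conditions 1, 2 and 4 hold.

Let $P_0$ be the law under which $W$ and $V$ are independent standard normal vectors, independent of $\mathbf X_{-1}$. We compare $\overline P_-$ with $P_0$. The comparison for $\overline P_+$ is symmetric.

Under $\overline P_-$, the vector $\sqrt s\,W$ is a sum of $s$ chosen columns. Replace these summands one at a time by fresh standard normal vectors, leaving $\mathbf X_{-1}$ unchanged. After $s$ replacements we reach $P_0$.

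**Step 2: One replacement.** Condition on the random seed, the other $s-1$ summands, and all columns outside the current block. Let $w$ be the current summand. Before the replacement it is a uniformly chosen column of the block, and afterwards it is a fresh normal vector.

Up to a fixed translation, the residual $\mathbf Y-t_i\mathbf X_1$ equals $\xi_i+b_iw$, where

$$
\xi_i=\boldsymbol\epsilon-(\mu+t_i)V,\qquad b_i=(\mu-t_i)/\sqrt s,\qquad i=1,2 .
$$

The event of interest is therefore $\{F_1(\xi_1+b_1w)<F_2(\xi_2+b_2w)\}$. The functions $F_i$ may depend on the columns of the block, but not on which column was chosen.

The coordinates of $\xi_i$ have variance $v_i\in[1,2]$. The correlation $\varrho$ between corresponding coordinates of $\xi_1$ and $\xi_2$ satisfies

$$
1-\varrho^2=\frac{(t_1-t_2)^2}{v_1v_2}\ge(2p)^{-2}.
$$

Let $f$ be the joint density of $(\xi_1,\xi_2)$, with marginals $f_1$ and $f_2$. The kernel $K^\circ=f/\sqrt{f_1f_2}$ has operator norm at most one by the Cauchy–Schwarz inequality. A Gaussian integral gives $\|K^\circ\|_{(2)}^2=(1-\varrho^2)^{-n}$. With $q=2n\log(2p)$, it follows that $\|K^\circ\|_{(q)}\le e$.

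Put $R_i^w(x)=f_i(x-b_iw)/f_i(x)$ and $B=p^{1/16}$. Define

$$
K_w(x,y)=\frac{f(x-b_1w,\,y-b_2w)}{\sqrt{f_1(x)f_2(y)}}\ 1\{R_1^w(x)\le B,\ R_2^w(y)\le B\}.
$$

This is a translate of $K^\circ$, multiplied on each side by a function bounded by $\sqrt B$. Hence $\|K_w\|_{(q)}\le eB$ for every $w$.

We check that the truncation removes little probability. Both before and after the replacement, $w$ is marginally standard normal and independent of $(\xi_1,\xi_2)$. Given $w$, the variable $\log R_i^w(\xi_i+b_iw)$ is $N(d/2,d)$ with $d=b_i^2\|w\|^2/v_i$. Except with probability $e^{-n/8}$, we have $\|w\|^2\le2n$, and then $d\le18n\mu^2/s=0.0018\log p$. The Gaussian tail bound gives

$$
\Pr\{R_i^w(\xi_i+b_iw)>B\}\le p^{-1}+e^{-n/8}. \tag{D.3}
$$

Given the block, the change in the truncated probability is the integral in Lemma 1 with kernel

$$
\Delta=\frac1N\sum_{j\in\text{block}}K_{\mathbf X_j}-\mathbb E_wK_w .
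$$

The lemma bounds it by $2q\|\Delta\|_{(q)}$ for all $F_1,F_2$ simultaneously, so their dependence on the block is harmless. Symmetrization and (D.2) give $\mathbb E\|\Delta\|_{(q)}\le2eB\sqrt{q/N}$. Together with (D.3), one replacement changes the probability by at most

$$
4e\,q^{3/2}p^{1/16}N^{-1/2}+4(p^{-1}+e^{-n/8}).
$$

**Step 3: Summation.** We have $N\ge p/(2s)$, $ns\le p^{1/4}$ and $s\le n$. For an absolute constant $C$, the total change over the $s$ replacements is at most

$$
C(ns\log p)^{3/2}p^{-7/16}+4s(p^{-1}+e^{-n/8})\le C(\log p)^{3/2}p^{-1/16}+o(1).
$$

This tends to zero and does not depend on $A_n$, $t_1$ or $t_2$. ∎
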